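# Explicit Upper Bounds and Matching Lower Bounds for the Probability of a False Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—A structure is declared present in an image if at least $r$ of $N$ measurements are inliers to it. Maybank bounded the probability that this happens by chance, using inlier sets of twice the true width. The doubling costs a factor exponential in $r$. It is shown here to be unnecessary, provided the measure swept out by the inlier sets grows at most linearly with the parameters. The worst case for a cell of the parameter space is found exactly. The result is an explicit bound, valid for all $N$ and $r$, in which the binomial probabilities for the true width are multiplied by a factor of polynomial size. Under four regularity conditions, a lower bound of the same order is obtained for every $r$ above the mean number of inliers and above a constant depending on the family. For lines in the unit disc, with inlier strips of half width at most $1/4$, the probability of a false detection is determined to within an absolute constant factor for all $N$ and $r$.

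**Index Terms**—Comparison inequality, false detection, Hough transform, line detection, Rao metric, scan statistic.

## 1 Introduction

Many detectors search a parameter space $T$ of dimension $n$ for a structure with $r$ or more inliers among $N$ measurements. The threshold $r$ is chosen to control the probability $F$ that the search succeeds when every measurement is an independent outlier. An overestimate of $F$ raises the threshold, and faint structures are then missed. Let

$$b(k,p)=\binom Nk p^k(1-p)^{N-k},\qquad \tau(p)=\sum_{k=r}^N b(k,p).\tag{1}$$

Maybank [10, (11)] covers $T$ with $n(T,J,\gamma)$ balls of radius $(2\gamma)^{1/2}$ in the Rao metric $J$ and obtains

$$F\le n(T,J,\gamma)\,\tau(p_m(4\gamma)).\tag{2}$$

Here $p_m(\gamma)$ is the supremum, over the structures, of the probability that an outlier is accepted as an inlier. The bound uses $p_m(4\gamma)$, which for lines is $2p_m(\gamma)$ to leading order. The following three results are proved in this paper.

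1\) *The probability $p_m(4\gamma)$ can be replaced by $p=p_m(\gamma)$.* Define

$$\omega_k=\frac{(N-k)p}{k(1-p)},\qquad h_k=k(1-\omega_k)^2=\frac{(k-Np)^2}{k(1-p)^2}.\tag{3}$$

If $p\le 1/2$ and $p_m$ grows at most linearly with the radius of the balls, then

$$F\le n_c\sum_{k=r}^N b(k,p)\left(1+\omega_k+\frac{h_k}{n}\right)^n,\qquad 1\le r\le N,\tag{4}$$

where $n_c$ is a covering number which does not depend on $N$ or $r$ (Corollary 1). This follows from Theorem 1, which gives the exact worst case for one cell of $T$.

2\) *The size of the polynomial factor is correct.* For $r\ge Np$, define

$$\Delta=r-Np+r^{1/2},\qquad H=\Delta^2/r.\tag{5}$$

For the regular families of Section 5.2, and $r$ above a constant depending on the family, $F$ is determined to within a constant factor (Theorem 3). If the inlier sets have equal measure, then $F$ is of order $\min\{1,Q\tau(p)\}$, where $Q$ is the number of points in a sample of $T$ which is $H$ times finer in each direction than the sample in (2).

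3\) *For lines, the estimate is uniform in all the parameters.* Let the outliers be uniform in the unit disc and let the inlier sets be strips of half width $w\le1/4$. Then, with absolute constants (Theorem 4),

$$F\asymp\min\left\{1,\ \frac Hw\left(1+\frac{H}{w\Delta^{1/2}}\right)\tau(p)\right\},\qquad \max\{3,Np\}\le r\le N.\tag{6}$$

For all other $r\le N$, $F\ge1/2$.

Earlier work is reviewed in Section 2 and the notation is fixed in Section 3. Sections 4 and 5 contain the upper and lower bounds. Lines are treated in Section 6, and (4) is compared with (2) in Section 7. Open questions are listed in Section 8.

## 2 Earlier Bounds

Four approaches to false detection are relevant: union bounds, scan statistics, empirical processes, and comparison inequalities.

Binomial tails are used to test fits in MINPRAN [18] and in *a contrario* detection [5], [8], [11]. In the latter, a tail is multiplied by the number of candidates on a finite list. A recent analysis of arcs on a circle proceeds similarly, by anchoring an arc at each measurement [2]. Counting the candidates anchored at $n$ measurements leads to a factor of order $r^n$. This agrees with $H^n$ if $r\ge 2Np$, but it is much larger if $r/(Np)$ is near to 1. Nearly collinear triples are studied in [7].

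In statistics, $F$ is the tail of a scan statistic. Naus [12] gives exact results in one dimension. Loader [9] and Alm [1] give approximations for rectangles. Chan [4] obtains exact asymptotics for the translates of a general set in a Poisson process, as the intensity tends to infinity with a fixed ratio of threshold to mean. For rectangles, his formula has the product form found in Theorem 1. These multidimensional results do not supply a bound for a given $N$, and they do not cover the strips in (6).

Talagrand [19] bounds the tails of empirical processes by dividing the index set into small pieces. His bounds contain polynomial factors, with unspecified constants. The division used in Section 5.2 follows this idea. The separate treatment of near and distant pairs in Section 5.1 goes back to Pickands [14].

Slepian [17] compares the maxima of Gaussian processes. Analogues for infinitely divisible laws are given in [3], [16]. Lemma 2 below is an elementary inequality of this kind. The new step is to use it to dominate a geometric family of inlier sets by a sum of one-dimensional scans. The law of each scan is classical [12], [15].

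## 3 Probabilistic Model

### 3.1 Inlier Sets

The measurements are independent samples from a probability measure $\mu$ on a space $D$. The parameter space $T$ is a separable metric space. Each $\theta\in T$ has a measurable inlier set $A(\theta)\subseteq D$, which contains $X(\theta)$ of the measurements. For $S\subseteq T$ and an integer $r$ with $1\le r\le N$, let

$$A(S)=\bigcup_{\theta\in S}A(\theta),\qquad F(S)=\mathrm{Prob}\Big(\max_{\theta\in S}X(\theta)\ge r\Big),\qquad F=F(T).$$

The sets $\{\theta: x\in A(\theta)\}$ are assumed to be open. The maximum over any $U\subseteq T$ is then attained on a fixed countable dense subset of $U$. Thus $F(U)$ is the supremum of $F(S)$ over the finite subsets $S$ of $U$.

In the model of [10], $\theta$ corresponds to a structure $M(\theta)\subseteq D$. The inlier set $A(\gamma,\theta)$ is the union of the $M(\theta')$ for which the Rao distance $\mathrm{dist}(\theta,\theta')$ is less than $(2\gamma)^{1/2}$, and $p_m(\gamma)=\sup_\theta\mu(A(\gamma,\theta))$. Open Rao balls are used here in place of the ellipsoids of [10]. Apart from their boundaries, the two agree under the assumption made there that $J$ is locally constant.

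The letters $c,C$ denote positive constants whose values may change from line to line. The notation $a\asymp a'$ means $ca'\le a\le Ca'$.

### 3.2 The Binomial Tail

Let $0<p\le1/2$ and $Np\le r\le N$. The quantities in (5) are written $\Delta(p)$, $H(p)$ when $p$ varies. They decrease as $p$ increases. Since $Np\le r\le\Delta^2$,

$$H\ge1,\qquad 1\le\Delta\le 2r,\qquad \Delta((1-\epsilon)p)\le\Delta\,(1+\epsilon\Delta),\quad 0\le\epsilon<1.\tag{7}$$

Let $I=r\ln\frac{r}{Np}+(N-r)\ln\frac{N-r}{N-Np}$, with $0\ln 0=0$. The following estimates are proved in Appendix A.

**Lemma 1.** *If $0<p\le 1/2$ and $Np\le r\le N$, then*

*a) $\sum_{k\ge r}b(k,p)h_k^n\le CH^n\tau(p)$, where $C$ depends only on $n$;*

*b) $\max\{r-Np,\Delta/4\}\le d\ln\tau/d\ln p\le2\Delta$;*

*c) $c(1+I)^{-1/2}e^{-I}\le\tau(p)\le e^{-I}$, where $c$ is absolute;*

*d) $(r-Np)^2/r\le2I$, $\ H\le 2+4I$, and $r/(Np)\le e^{1+I/r}$.*

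## 4 Upper Bound for the Probability of a False Detection

The strategy is to show that $F$ increases with the measures of the unions $A(S)$, and then to calculate $F$ for a family in which these measures are as large as is permitted.

### 4.1 Comparison of Two Families

**Lemma 2.** *Let $A(\theta)$, $A'(\theta)$, $\theta\in G$, be finite families of inlier sets in $(D,\mu)$, $(D',\mu')$, with probabilities of false detection $F$, $F'$. If $\mu(A(S))\le\mu'(A'(S))$ for all $S\subseteq G$, then $F\le F'$.*

*Proof.* Replace the measurements in $D$ by measurements in $D'$, one at a time. At each step, condition on the other $N-1$ measurements, and let $y(\theta)$ be the number of them which are inliers for $\theta$. If $\max y\ge r$, then a detection occurs both before and after the replacement. Otherwise, let $S=\{\theta:y(\theta)=r-1\}$. The conditional probability of a detection is $\mu(A(S))$ before the replacement and $\mu'(A'(S))$ after it. ∎

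### 4.2 An Extremal Family

Let $0<p\le1/2$, and let $q_1,\dots,q_n$ be positive numbers with sum $q\le p$. A subset $U$ of $T$ is a *cell with parameters* $(p;q_1,\dots,q_n)$ if there are functions $\phi_j:U\to[0,q_j]$ such that

$$\mu(A(S))\le p+\sum_{j=1}^n\Big(\max_S\phi_j-\min_S\phi_j\Big)\tag{8}$$

for every nonempty finite $S\subseteq U$. The $j$th term bounds the measure swept out by varying the $j$th parameter.

A family with equality in (8) is constructed on the box $\prod_j[0,q_j]$. Each measurement receives one of the following labels.

- With probability $p-q$, the label is $0$. The measurement is an inlier for every point $z$ of the box.
- With probability $1-p-q$, the label is $\emptyset$. The measurement is never an inlier.
- With probability $q_j$ each, the label is $(j,+)$ or $(j,-)$. The measurement has a mark $\zeta$, uniform on $[0,q_j]$. It is an inlier for $z$ if $\zeta<z_j$ in the first case and if $\zeta>z_j$ in the second.

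Equality holds in (8) with $\phi_j(z)=z_j$. Let $F^*$ be the probability of a false detection for this family. Let $u_0,u_j,v_j$ be the numbers of measurements labeled $0,(j,+),(j,-)$, and let $Y=u_0+u_1+\dots+u_n$.

**Lemma 3.** *Let $g(u,v)=\max\{u-v+1,0\}^2/(u+1)$. Then*

$$F^*=\sum_{k=r}^N b(k,p)\,E\Big(\prod_{j=1}^n g(u_j,v_j)\,\Big|\,Y=k\Big).\tag{9}$$

*Proof.* Condition on $u_0$ and on the totals $u_j+v_j$. The greatest number of inliers is $u_0+\sum_jX_j$, where $X_j$ is the maximum over $z_j$ of the number of inliers labeled $(j,\pm)$. The $X_j$ are conditionally independent.

Fix $j$ and let $m=u_j+v_j$. The signs, arranged in the order of their marks, form a uniformly random word of length $m$. If the word has $v$ minus signs, then $X_j$ is the maximum of a walk with steps $\pm1$ from $v$ to $m-v$. Let $a\ge\max\{v,m-v\}$. By the reflection principle, $\binom ma$ of these walks reach $a$. The number with maximum exactly $a$ is

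$$\binom ma-\binom m{a+1}=\binom ma\frac{2a-m+1}{a+1}.$$

Summing over $m-a\le v\le a$ gives

$$\mathrm{Prob}(X_j=a)=g(a,m-a)\binom ma2^{-m}=g(a,m-a)\,\mathrm{Prob}(u_j=a),$$

where the probabilities are conditional. The $u_j$ are also conditionally independent. It follows that $F^*=E(\mathbf 1\{Y\ge r\}\prod_jg(u_j,v_j))$. Equation (9) holds because $Y$ is binomial with parameters $N,p$. ∎

### 4.3 The Bound for a Cell

**Theorem 1.** *If $U$ is a cell with parameters $(p;q_1,\dots,q_n)$, then for all $1\le r\le N$,*

$$F(U)\le F^*\le\sum_{k=r}^N b(k,p)\prod_{j=1}^n\Big(1+\omega_k+\frac{q_j}{p}h_k\Big).\tag{10}$$

*The first inequality is an equality for the family in Section 4.2. The ratio of the two sides of the second inequality tends to 1 if $n$ and the $q_j/p$ are fixed, $r\ge Np$, and $h_r\to\infty$.*

*Proof.* Associate $\theta\in U$ with the point $(\phi_1(\theta),\dots,\phi_n(\theta))$ of the box. By (8), Lemma 2 applies to every finite subset of $U$. Thus $F(U)\le F^*$.

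Condition on $Y=k$. The $u_j$ are components of a multinomial vector with $k$ trials and probabilities $q_j/p$. The $v_j$ are components of an independent multinomial vector with $N-k$ trials and probabilities $q_j/(1-p)$.

Multinomial vectors are negatively associated [6]. In particular, for nonnegative functions of distinct components, all increasing or all decreasing, the expectation of the product is at most the product of the expectations. The function

$$g(u,v)=(u+1)\max\{1-v/(u+1),0\}^2$$

increases with $u$ and decreases with $v$. Applying negative association first to the $u_j$ and then to the $v_j$ yields $E\prod_j g(u_j,v_j)\le\prod_jE\,g(u_j,v_j)$.

Let $\bar u=Eu_j=kq_j/p$ and $\bar v=Ev_j=\omega_k\bar u$. Then $Ev_j^2\le\bar v^2+\bar v$ and

$$E\frac1{u_j+1}=\frac{1-(1-q_j/p)^{k+1}}{(k+1)q_j/p}\le\frac1{\bar u}.$$

It follows that

$$E\,g(u_j,v_j)\le E\frac{(u_j+1-v_j)^2}{u_j+1}\le \bar u+1-2\bar v+\frac{\bar v^2+\bar v}{\bar u}=1+\omega_k+\frac{q_j}{p}h_k.$$

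This proves (10).

For the last statement, note that $k\ge h_k\ge h_r$ if $k\ge r\ge Np$. The variances of $u_j$ and $u_j-v_j$ are at most $\bar u$ and $2\bar u$. Both $\bar u$ and $(\bar u-\bar v)^2/\bar u=q_jh_k/p$ tend to infinity, uniformly in $k$. By Chebyshev's inequality, $g(u_j,v_j)/(q_jh_k/p)\to1$ in probability, uniformly in $k$. Since $g\ge 0$, the expectation in (9) is at least $(1-o(1))\prod_j(q_jh_k/p)$, as required. ∎

If $T$ is covered by cells, then $F$ is at most the sum of their bounds. Different cells may have different values of $p$.

### 4.4 The Bound in Terms of the Rao Metric

A *cube of side $\ell$* in $T$ is the image of $[0,\ell]^n$ under a map $\sigma$ such that $\mathrm{dist}(\sigma(z),\sigma(z'))\le\sum_j|z_j-z_j'|$.

**Corollary 1.** *Let the inlier sets be $A(\gamma,\theta)$, with $0<p=p_m(\gamma)\le1/2$. Suppose that, for some $\kappa\ge1$,*

$$p_m((1+y)^2\gamma)\le(1+\kappa y)\,p,\qquad 0\le y\le1.\tag{11}$$

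*If $T$ is covered by $n_c$ cubes of side $\ell=2(2\gamma)^{1/2}/(\kappa n)$, then (4) holds.*

*Proof.* Let $R=(2\gamma)^{1/2}$. Choose a preimage $z(\theta)$ for each point $\theta$ of a cube. Let $S$ be a finite subset of the cube. Let the smallest coordinate box containing $z(S)$ have center $z_0$ and sides $\ell_j$. Each point of $S$ is within a distance $yR$ of $\sigma(z_0)$, where $y=\sum_j\ell_j/(2R)\le1$. By the triangle inequality, $A(S)\subseteq A((1+y)^2\gamma,\sigma(z_0))$. Thus (11) gives (8) with $\phi_j=\kappa pz_j/(2R)$ and $q_j=p/n$. Apply Theorem 1 to each cube. ∎

For lines, $p_m(\gamma)$ is proportional to $\gamma^{1/2}$ to leading order [10, (29)], which corresponds to $\kappa=1$. If coverings are counted by ratios of volumes, as in [10], then $n_c=\beta_n(\kappa n/2)^n\,n(T,J,\gamma)$, where $\beta_n$ is the volume of the unit ball in $\mathbb R^n$.

## 5 Lower Bound and Order of Magnitude

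### 5.1 Lower Bound for a Finite Sample of Models

**Theorem 2.** *Let $A(\theta)$, $\theta\in G$, be finitely many sets, each of measure $p\in(0,1/2]$. Define their overlaps by $s(\theta,\theta')=\mu(A(\theta)\cap A(\theta'))/p$. Let $m\ge1$ be an integer and let $\max\{Np,m+1\}\le r\le N$. Suppose that*

$$\#\{\theta'\in G: s(\theta,\theta')\ge(1+y/H)^{-1}\}\le L(1+y)^m\tag{12}$$

*for all $\theta\in G$ and $y\ge0$. Then $F(G)\ge c\min\{1,|G|\tau(p)\}$, where $c$ depends only on $L$ and $m$.*

*Proof.* Write $\tau=\tau(p)$. If $|G|\tau>1$, replace $G$ by a subset of size $\lfloor1/\tau\rfloor\ge1/(2\tau)$. It can thus be assumed that $|G|\tau\le1$. The probability that $X(\theta)\ge r$ and $X(\theta')\ge r$ is a function $\psi(s)$ of the overlap $s$. It suffices to prove that, for each $\theta$,

$$\sum_{\theta'\in G}\psi(s(\theta,\theta'))\le C\tau.\tag{13}$$

Indeed, if $Z=\#\{\theta\in G:X(\theta)\ge r\}$, then (13) gives $F(G)\ge(EZ)^2/EZ^2\ge|G|\tau/C$.

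*Near pairs.* By symmetry, $\psi(s)\le2\,\mathrm{Prob}(X(\theta')\ge X(\theta)\ge r)$. Condition on $X(\theta)=k\ge r$. The numbers $B_1,B_2$ of measurements in $A(\theta)\setminus A(\theta')$ and $A(\theta')\setminus A(\theta)$ are independent binomial variables with means $k(1-s)$ and $k(1-s)\omega_k$. For $z\ge1$,

$$\mathrm{Prob}(B_2\ge B_1)\le Ez^{B_2-B_1}\le\exp\big(k(1-s)(\omega_k(z-1)+z^{-1}-1)\big).$$

The infimum of the right-hand side is $\exp(-(1-s)k(1-\omega_k^{1/2})^2)$. Furthermore,

$$k(1-\omega_k^{1/2})^2\ge h_k/4\ge(r-Np)^2/(4r)\ge H/8-1/4.$$

It follows that

$$\psi(s)\le3\tau\,e^{-(1-s)H/8}.\tag{14}$$

If $s=(1+y/H)^{-1}\ge1/2$, then (14) is at most $3\tau e^{-y/16}$. Group these $\theta'$ according to the integer part of $y$. By (12), they contribute at most $C\tau$ to (13).

*Distant pairs.* For $0\le x\le1$, let $\Psi(x)=\psi(x+(1-x)p)$. At this overlap, the vectors $\xi,\xi'\in\{0,1\}^N$ which indicate the inliers to the two sets have independent pairs of components, each pair with correlation $x$. Expand $\mathbf 1\{\sum_i\xi_i\ge r\}$ in the orthonormal basis of products of the variables $(\xi_i-p)/(p(1-p))^{1/2}$, as in [13]. Let $W_j$ be the sum of the squared coefficients of degree $j$. Then

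$$\Psi(x)=\sum_{j=0}^N W_jx^j,\qquad W_j\ge0,\qquad W_0=\tau^2.\tag{15}$$

The probability of a false detection for a pair of sets is $2\tau-\psi(s)$. Lemma 2 therefore shows that $\psi$ is nondecreasing, so $\psi(s)\le\Psi(s)$.

Let $\sum'$ denote summation over the $\theta'$ with $s<1/2$, and let $m'=m+1/2$. By (12), at most $L(H/a)^m$ points have $s\ge a$, for $0<a\le1$. Thus, for real $j\ge m'$,

$${\sum}'s^j\le\sum_{i\ge1}2^{-ij}L(2^{i+1}H)^m\le CH^m2^{-j},\tag{16}$$

with $C$ independent of $j$. The terms of (15) are now summed over $\theta'$.

The term $j=0$ contributes at most $|G|\tau^2\le\tau$.

By (16), the terms $j>m$ contribute at most $CH^m\Psi(1/2)$. The overlap corresponding to $\Psi(1/2)$ is at most $3/4$. By (14), this contribution is at most $CH^me^{-H/32}\tau\le C\tau$.

For $1\le j\le m$, consider the likelihood ratio

$$\Lambda(\xi)=\prod_{i=1}^N\Big(1+\frac{(r/N-p)(\xi_i-p)}{p(1-p)}\Big).$$

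It is nonnegative, and it is at least $e^I$ if $\sum_i\xi_i\ge r$. Let $\chi=(r-Np)^2/(Np(1-p))$. Then

$$\Psi(x)\le e^{-2I}E(\Lambda(\xi)\Lambda(\xi'))=e^{-2I}(1+x\chi/N)^N.$$

The choice $x=1/(1+\chi)$ gives $W_j\le e^{1-2I}(1+\chi)^j$. By Lemma 1d, $1+\chi\le C(1+I)e^{I/r}$. Hölder's inequality, (16), and $|G|\le1/\tau$ give $\sum's^j\le CH^m\tau^{j/m'-1}$. These estimates and Lemma 1c,d yield

$$W_j{\sum}'s^j\le C\tau\,(1+I)^C\exp\Big(-jI\Big(\frac1{m'}-\frac1r\Big)\Big).$$

Since $r\ge m+1$, the right-hand side is at most $C\tau$. This proves (13). ∎

### 5.2 Regular Families

Let $\mu$ be nonatomic and let $T$ be bounded under a metric $d$. The natural choice in the model of [10] is $d=\mathrm{dist}/(2\gamma)^{1/2}$. Let $p(\theta)=\mu(A(\theta))$ and suppose that $p=\sup_\theta p(\theta)$ is in $(0,1/2]$. Define

$$T(\epsilon)=\{\theta:p(\theta)\ge(1-\epsilon)p\}.$$

A set is $\eta$-separated if its points are at distances at least $\eta$ from each other. Let $Q(\epsilon,\eta)$ be the greatest size of an $\eta$-separated subset of $T(\epsilon)$. The family is *regular*, with integers $n,\nu\ge1$ and a constant $\lambda\ge2$, if the following conditions hold.

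**R1** (dimension). For all $\eta,y>0$, an $\eta$-separated subset of a closed ball of radius $y\eta$ has at most $\lambda(1+y)^n$ points. Each set of diameter at most 1 has coordinates $z_1,\dots,z_n$ for which $d/\lambda\le\sum_j|z_j-z_j'|\le\lambda d$.

**R2** (sweeping). If $S$ is finite and $\mathrm{diam}(S)\le1$, then $\mu(A(S))\le\max_Sp(\theta)+\lambda p\,\mathrm{diam}(S)$.

**R3** (separation). If $\theta,\theta'\in T(1/\lambda)$ are at a distance $d$, then $\mu(A(\theta)\cap A(\theta'))\le p/(1+\lambda^{-1}\min\{d,d^{1/\nu}\})$.

**R4** (level sets). $Q(2\epsilon,\eta)\le\lambda Q(\epsilon,\eta)$ for all $\epsilon>0$ and $0<\eta\le1$.

**Theorem 3.** *For a regular family and $\max\{Np,n\nu+1\}\le r\le N$,*

$$F\asymp\min\{1,\ Q(1/\Delta,1/H)\,\tau(p)\},\tag{17}$$

*with constants depending only on $n,\nu,\lambda$.*

*Proof.* Write $Q=Q(1/\Delta,1/H)$.

*Upper bound.* Let $p_i=p(1-i/(2\Delta))$ for $0\le i\le\lfloor\Delta\rfloor$, so that $p_i\ge p/2$. Assign $\theta$ to $U_i$, where $i$ is the greatest of these indices for which $p(\theta)\le p_i$. Then $U_i\subseteq T((i+1)/\Delta)$. By R4, $U_i$ is covered by at most $C(i+1)^CQ$ balls of radius $1/H$. By R1, it is therefore a union of at most $C(i+1)^CQ$ sets of diameter at most $1/(2n\lambda^3H)$.

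On each such set, put $\phi_j=\lambda^2p\,(z_j-\inf z_j)$. Conditions R1 and R2 show that the set is a cell with first parameter $p_i$ and $q_j=p/(2nH)$. Note that $q_j/p_i\le1/H$ and that $\omega_k\le1$ for $k\ge r$. By Theorem 1, Lemma 1a,b, and (7), the cell contributes at most

$$C\,(H(p_i)/H)^n\,\tau(p_i)\le C(1+i/2)^{2n}e^{-i/8}\,\tau(p).$$

Summing over the cells and over $i$ gives $F\le CQ\tau(p)$.

*Lower bound.* Let $\epsilon=1/(\lambda\Delta)$ and $p'=(1-\epsilon)p$. By (7), $\epsilon\le1/\lambda$ and $\epsilon\le1/H$. Let $G$ be a largest $1/H$-separated subset of $T(\epsilon)$. By R4, $|G|\ge cQ$. Lemma 1b and (7) give $\tau(p')\ge e^{-4}\tau(p)$.

Replace each $A(\theta)$, $\theta\in G$, by a subset of measure $p'$. This does not increase $F(G)$. Suppose that two of the subsets have an overlap of at least $(1+y/H(p'))^{-1}$. Since $H(p')\ge H$, R3 gives

$$(1-\epsilon)\big(1+\lambda^{-1}\min\{d,d^{1/\nu}\}\big)\le1+y/H.$$

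Thus $\min\{d,d^{1/\nu}\}\le2\lambda(1+y)/H$, and so $d\le(2\lambda(1+y))^\nu/H$. By R1, (12) holds for the subsets with $m=n\nu$ and $L=L(n,\nu,\lambda)$. Theorem 2 completes the proof. ∎

If $p(\theta)$ is constant, then R4 is automatic. If, in addition, Rao balls of radius $a\le(2\gamma)^{1/2}$ have volumes of order $a^n$, then (17) becomes

$$F\asymp\min\{1,\ n(T,J,\gamma)\,H^n\,\tau(p_m(\gamma))\}.$$

This is the sharp form of (2) for such families.

## 6 Application to Line Detection

### 6.1 Inlier Strips

Let $D$ be the unit disc and let $\mu$ be area divided by $\pi$. Let $T=[-1,1]\times[0,\pi]$ and $0<w\le1/4$. The inlier sets are

$$A(\rho,\alpha)=\{x\in D:|x_1\cos\alpha+x_2\sin\alpha-\rho|<w\}.\tag{18}$$

This is the usual distance test. It differs from the test in [10], where the inlier sets widen toward their ends.

**Theorem 4.** *Let the inlier sets be (18) and let $p=\mu(A(0,0))$. For all $1\le r\le N$,*

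$$F\le\Big\lceil\frac8{\pi p}\Big\rceil\Big\lceil\frac2p\Big\rceil\sum_{k=r}^Nb(k,p)\Big(1+\omega_k+\frac{h_k}2\Big)^2.\tag{19}$$

*If $r\ge\max\{3,Np\}$, then (6) holds with absolute constants. Otherwise, $F\ge1/2$.*

### 6.2 Three Geometric Estimates

The measure of $A(\rho,\alpha)$ is $p(\rho)=2\pi^{-1}\int_{-w}^wf(\rho+u)\,du$, where $f(u)=\max\{1-u^2,0\}^{1/2}$. It is even, it decreases with $|\rho|$, and $3.8w/\pi\le p\le4w/\pi$.

Since $f''\le-1$ on $(-1,1)$, it follows that $p(\rho)\le p(1-\rho^2/2)$ for $|\rho|\le3/4$. For general $|\rho|\le1$, use $p(\rho)\le p(3\rho/4)$. Since $f''\ge-1.6$ on $[-1/2,1/2]$, it also follows that $p''(\rho)\ge-2p$ for $|\rho|\le 1/4$. Thus

$$p(\rho)\le p(1-\rho^2/4),\ \ |\rho|\le1;\qquad p(\rho)\ge p(1-\rho^2),\ \ |\rho|\le1/4.\tag{20}$$

Next, let $[\rho_1,\rho_2]\times[\alpha_1,\alpha_2]$ be the smallest such rectangle containing a finite set $S$. Let $V$ be the part of $D$ in which $\rho_1-w<x_1\cos\alpha_1+x_2\sin\alpha_1<\rho_2+w$. Then $\mu(V)\le p(\rho_1)+2(\rho_2-\rho_1)/\pi$. The set $A(S)$ lies in the region swept out by rotating $V$ through the angle $\alpha_2-\alpha_1$. A circle centered at the origin meets $V$ in at most two arcs, so the rotation adds an area of at most $\int_0^12(\alpha_2-\alpha_1)a\,da=\alpha_2-\alpha_1$. Hence

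$$\mu(A(S))\le p(\rho_1)+\frac2\pi(\rho_2-\rho_1)+\frac1\pi(\alpha_2-\alpha_1).\tag{21}$$

Finally, let $|\rho|,|\rho'|\le1/4$, $|\alpha-\alpha'|\le1$, and $l=|\rho-\rho'|+|\alpha-\alpha'|$. It is shown in Appendix B that

$$\mu(A(\rho,\alpha)\cap A(\rho',\alpha'))\le\frac{p}{1+l/(96w)}.\tag{22}$$

### 6.3 Proof of Theorem 4

Divide the ranges of $\rho$ and $\alpha$ into $\lceil8/(\pi p)\rceil$ and $\lceil2/p\rceil$ equal intervals, respectively. By (21), each resulting rectangle is a cell with parameters $(p;p/2,p/2)$. Theorem 1 gives (19).

Let $T_0=[-1,1]\times[0,1]$. Rotational symmetry gives $F(T_0)\le F\le4F(T_0)$. Give $T_0$ the metric $d=l/w$. Condition R1 holds with $n=2$, and R2 follows from (21). By (20),

$$T_0(\epsilon)=[-\rho_\epsilon,\rho_\epsilon]\times[0,1],\qquad \min\{1/4,\epsilon^{1/2}\}\le\rho_\epsilon\le\min\{1,2\epsilon^{1/2}\}.$$

Thus (22) gives R3 with $\nu=1$ and any $\lambda\ge96$. Packing this rectangle gives

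$$Q(\epsilon,\eta)\asymp\frac1{w\eta}\Big(1+\frac{\min\{1,\epsilon^{1/2}\}}{w\eta}\Big),\qquad0<\eta\le1,$$

which implies R4. The family is therefore regular with an absolute value of $\lambda$, and (6) follows from Theorem 3.

If $r\le2$, then $F=1$. If $r<Np$, then $F\ge\tau(p)\ge1/2$, because the binomial median is at least $\lfloor Np\rfloor$. ∎

## 7 Comparison with the Earlier Bound

### 7.1 Size of the Improvement

Suppose that Corollary 1 applies with $\kappa=1$, that $p_m(4\gamma)=2p\le1/2$, and that $n_c\asymp n(T,J,\gamma)$. If $r\le2Np$, then the right-hand side of (2) is at least $n(T,J,\gamma)/2$. If $r\ge2Np$, then integration of Lemma 1b gives

$$\tau(2p)/\tau(p)\ge\exp(r\ln2-Np)\ge e^{0.19r}.$$

By Lemma 1a, the bound (4) is smaller than (2) by a factor of at least $c\,r^{-n}e^{0.19r}$. For very small $r$, the polynomial factor can outweigh this gain.

The table gives both bounds for an example in [10], with $N=150$, $\gamma=1/2$, and noise parameter $t=0.5\times10^{-4}$. Both rows use the leading order formulae of [10], which give $p=0.01757$, $n(T,J,\gamma)=9069$, and $n_c=9069\pi$.

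| $r$ | 16 | 17 | 19 | 20 |
|---|---|---|---|---|
| Bound (2) | 0.78 | 0.22 | 0.014 | $3.3\times10^{-3}$ |
| Bound (4) | 0.017 | $2.7\times10^{-3}$ | $5.7\times10^{-5}$ | $7.4\times10^{-6}$ |

The threshold required to bring the bound below $0.01$ falls from 20 to 17.

### 7.2 The Threshold for Large $N$

Fix a family to which Corollary 1 applies and a level $e_f\in(0,1)$. Let $r(N)$ be the least threshold for which $F\le e_f$. It is conjectured in [10] that $r(N)/N\to0$. This cannot hold, because the law of large numbers, applied to single inlier sets, gives $\liminf r(N)/N\ge p_m(\gamma)$.

In the other direction, (4) and Lemma 1 give $F\le Cn_c(1+I)^ne^{-I}$ for $r\ge Np$, with $I\ge(r-Np)^2/(2N)$. Thus

$$r(N)\le Np_m(\gamma)+O(N^{1/2}),\qquad r(N)/N\to p_m(\gamma).$$

The threshold calculated from (4) attains this limiting ratio. For the threshold calculated from (2), the limiting ratio is $p_m(4\gamma)$.

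## 8 Conclusion

The probability of a false detection increases with the measures of the unions of the inlier sets. When these measures grow at most linearly across a cell, the worst case is a sum of one-dimensional scans, and its probability can be calculated exactly. The resulting bound uses the true inlier probability. For regular families, including strips in a disc, a suitable choice of cells makes the bound correct to within a constant factor throughout the range of Theorem 3.

The following problems remain:

1. Obtain useful numerical values for the constants in the lower bounds.
2. Verify R1–R4 for circles, ellipses, and epipolar constraints.
3. Extend Theorem 1 to detectors which weight the inliers by their residuals.

## Appendix A: Proof of Lemma 1

Let $Y$ be binomial with parameters $N,p$, and let $\Pi$ be Poisson with mean $r$. Since $Np\le r$,

$$\frac{b(k+1,p)}{b(k,p)}\le\frac r{k+1}=\frac{\mathrm{Prob}(\Pi=k+1)}{\mathrm{Prob}(\Pi=k)},\qquad r\le k<N.$$

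Thus $Y$, given $Y\ge r$, is stochastically smaller than $\Pi$, given $\Pi\ge r$. Now $\mathrm{Prob}(\Pi\ge r)\ge1/2$, $E\max\{\Pi-r,0\}\le r^{1/2}/2$, and $E(\Pi-r)^{2n}\le Cr^n$. Stirling's formula gives $\mathrm{Prob}(\Pi=r)\ge1/(er^{1/2})$. It follows that

$$E(Y-r\mid Y\ge r)\le r^{1/2},\qquad E((Y-r)^{2n}\mid Y\ge r)\le Cr^n,\qquad \frac{b(r,p)}{\tau(p)}\ge\frac1{er^{1/2}}.$$

Part a follows from $h_k\le8H+8(k-r)^2/r$. Part b follows from

$$\frac{d\ln\tau}{d\ln p}=\frac{r\,b(r,p)}{\tau(p)}=\frac{E(Y-Np\mid Y\ge r)}{1-p}$$

and $\Delta\le4\max\{r-Np,r^{1/2}/e\}$.

The upper bound in part c is Chernoff's inequality, with equality if $r=N$. If $Np\le r<N$, then the theorem of Zubkov and Serov [20] gives $\tau(p)\ge1-\Phi((2I)^{1/2})$, where $\Phi$ is the standard normal distribution function. The lower bound follows from $1-\Phi(x)\ge ce^{-x^2/2}/(1+x)$, $x\ge0$.

For part d, let $a=Np/r\le1$. The inequality $\ln x\ge1-1/x$ gives $I\ge r(a-1-\ln a)$. The right-hand side is at least $r(1-a)^2/2$ and at least $r(\ln(1/a)-1)$. Finally, $H\le2+2(r-Np)^2/r$. ∎

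## Appendix B: Overlap of Two Strips

Write $A=A(\rho,\alpha)$ and $A'=A(\rho',\alpha')$. By symmetry, it can be assumed that $\varphi=\alpha'-\alpha\in[0,1]$. Use coordinates $u,s$ such that

$$x=(\rho+u)(\cos\alpha,\sin\alpha)+s(-\sin\alpha,\cos\alpha).$$

The signed distance of $x$ from the second line is $u\cos\varphi+s\sin\varphi+a$, where $a=\rho\cos\varphi-\rho'$. Note that $|a|\ge|\rho-\rho'|-(1-\cos\varphi)/4$.

Take $|u|<w$ and $1/2\le|s|\le3/4$, with both $u$ and $s$ having the sign of $a$ (positive if $a=0$). Then $x\in A$, and the distance of $x$ from the second line is at least

$$|u|+|\rho-\rho'|+(\sin\varphi+\cos\varphi-1)/2\ge|u|+l/6.$$

The last step uses $\sin\varphi+\cos\varphi-1\ge\varphi/3$, which holds on $[0,1]$ by concavity. Hence $A\setminus A'$ has an area of at least $\min\{w,l/6\}/4$.

The area of $A\cap A'$ is at most $4w$. Suppose that $l>6w$ and that $A\cap A'$ is not empty. Then $|\rho-\rho'|\le2w+\varphi$, so $\varphi\ge l/3$. The intersection lies in a parallelogram of area $4w^2/\sin\varphi\le15w^2/l$. In all cases,

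$$\mu(A\setminus A')\ge\frac l{96w}\,\mu(A\cap A').$$

Inequality (22) follows because $\mu(A)\le p$. ∎
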